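# Stationary Points of Sampling-based Safe Reinforcement Learning: A Threshold at Two Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based safe reinforcement learning (RL) enforces hard constraints by truncating a stochastic policy to the safe actions, and its guarantee is convergence to a stationary point. We ask whether truncation can itself create bad stationary points when rewards are concave in the action, safe action sets are convex, and the policy is Gaussian with learned mean and covariance. The answer depends on the number $n$ of actuators. For $n\le2$ it cannot, whatever the safe sets. We prove a gradient domination inequality with absolute constants for finite-state control-affine problems. For smooth, strongly concave rewards and a small entropy bonus, we also prove almost sure global convergence, without a realizability assumption. For every $n\ge3$ both conclusions fail, and the uniformly random safe policy can be a strict local maximum. The threshold comes from a geometric fact: no nonconstant concave function is uncorrelated with all quadratic polynomials under a log-concave density on a planar convex body.

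## 1 INTRODUCTION

Control of physical systems often requires safety during training as well as afterwards. Suttle et al. (2024) meet this requirement by conditioning the policy on the set $C(x)$ of safe actions, given for example by a control barrier function. Their convergence theorem for the resulting policy gradient method, Safe-RPG, concerns stationary points. It leaves open how good those points are.

A concave reward would seem to be the easy case. Its expectation under an untruncated Gaussian is jointly concave in the mean and a Cholesky factor of the covariance (Challis and Barber, 2013). That argument uses translations and rescalings of the policy, and truncated Gaussians are closed under neither. We therefore ask: *can truncation to a convex set create bad stationary points for a concave reward?*

In this work we show that it can exactly when there are at least three actuators. With one or two, as in the pendulum and planar quadcopter problems of Suttle et al., some quadratic change of the log-density always improves a nonconstant concave reward. We turn this into gradient domination, uniqueness of the entropy-regularized stationary point, and global convergence. We then construct counterexamples in every higher dimension. The proof and the counterexamples meet at the inequality $n^2\le n+2$.

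### 1.1 Related Work

Stolz et al. (2025) study sampling and entropy estimation for truncated Gaussian policies. These policies are log-linear, and general global guarantees for such classes contain an additive approximation error (Agarwal et al., 2021). Mei et al. (2023) and Lin et al. (2025) remove that error for bandits with finitely many actions, under conditions on the features. For continuous actions, the closest result is that of Chen et al. (2026), who prove linear convergence of the entropy-regularized gradient flow on general state spaces. They assume realizability, which in our model forces the reward to be quadratic in the action. We treat non-quadratic rewards and stochastic gradients on finite state spaces, and determine the dimensions in which this is possible. We borrow their use of entropy to confine the parameters. Our reduction to a single state follows Bhandari and Russo (2024), and our Lyapunov argument follows Davis and Drusvyatskiy (2019).

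The closest geometric result is due to Rademacher (2012): the covariance determinant of a convex body is monotone under inclusion exactly when $n\le2$. His proof uses the sharp inradius bound for isotropic convex bodies (Kannan et al., 1995). That bound is false for general log-concave densities, and Proposition 1 supplies the substitute we need. Its proof combines a theorem of Ball (1988) with the classical argument for Jung's theorem. Our first counterexample uses Rademacher's device of pushing out a boundary point close to the centroid.

## 2 PROBLEM SETTING

We work with a Markov decision process (MDP) with finite state space $\mathcal X$, actions in $\mathbb R^n$, discount factor $\gamma\in[0,1)$, and initial distribution $\xi$ of full support.

**Assumption 1.** Each safe action set $C(x)$ is a convex body, that is, compact and convex with nonempty interior.

**Assumption 2.** On $C(x)$, each transition probability $\mathcal P(y|x,\cdot)$ is affine, and the reward $r(x,\cdot)$ is continuous and concave.

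The dependence on the state is arbitrary. Such transitions arise in central-difference approximations of nonlinear control-affine diffusions.

The policies are
$$
\pi^C_\theta(u|x)\ \propto\ \exp\!\big(\eta_x^\top u-\tfrac12u^\top\Lambda_xu\big)\,\mathbf 1_{C(x)}(u),\qquad
\theta\in\Theta=\{(\eta_x,\Lambda_x)_{x\in\mathcal X}:\Lambda_x\succeq0\}.
$$
For $\Lambda_x\succ0$ this is $\mathcal N(\Lambda_x^{-1}\eta_x,\Lambda_x^{-1})$ truncated to $C(x)$. Singular $\Lambda_x$ give infinite-variance limits, including the uniform policy $\theta=0$.

Let $H$ denote differential entropy. For $\tau\ge0$ put
$$
V^\theta_\tau(x)=\mathbb E\Big[\sum_{k\ge0}\gamma^k\big(r(x_k,u_k)+\tau H(\pi^C_\theta(\cdot|x_k))\big)\,\Big|\,x_0=x\Big],\qquad J_\tau(\theta)=\sum_x\xi(x)V_\tau^\theta(x).
$$
By Assumption 2, the function $Q^\theta_\tau(x,u)=r(x,u)+\gamma\sum_y\mathcal P(y|x,u)V^\theta_\tau(y)$ is concave in $u$ for every $\theta$. Let $J^*$ be the best unregularized return of any safe policy, Gaussian or not.

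We call $\theta$ *stationary* if $\langle\nabla J_\tau(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$. A *quadratic* is a polynomial of degree at most two. If $th$ is added to the exponent at state $x$, with $h$ quadratic, the policy gradient theorem gives
$$
\frac{d}{dt}J_\tau\Big|_{t=0}=d_\theta(x)\,\operatorname{Cov}_{\pi^C_\theta(\cdot|x)}\big(Q^\theta_\tau-\tau\log\pi^C_\theta,\ h\big),\tag{1}
$$
where $d_\theta(x)=\sum_k\gamma^k\Pr(x_k=x)\ge\xi(x)$.

Norms $\|\cdot\|_j$ are taken under the density at hand. The letters $c,K$ denote positive absolute constants whose values may change.

## 3 THEORETICAL RESULTS

This section treats $n\le2$. We establish the geometric fact (§3.1), deduce that policy gradients do not vanish (§3.2), specify the algorithm (§3.3), and prove global convergence (§3.4). The supplementary material contains the proofs.

### 3.1 Geometry of Truncation

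The starting point is that two nonnegative affine functions make an angle of at most $60^\circ$.

**Lemma 1.** *Let $\rho$ be a compactly supported log-concave density on $\mathbb R^n$. If $a,b$ are affine and nonnegative on its support, then $\mathbb E_\rho[ab]\ge\frac12\|a\|_2\|b\|_2$.*

For the uniform density on an interval, this is a case of an inequality of Bellman (1956). Lemma 1 holds in every dimension. The dimension enters in the next step.

**Proposition 1.** *Let $n\le2$, and let $\rho$ be a log-concave density on $\mathbb R^n$ with compact support $\mathcal K$. There is a nonzero convex quadratic $q$ such that $\mathbb E_\rho q=0$ and $q\ge0$ outside $\mathcal K$.*

### 3.2 Policy Gradients Do Not Vanish

We apply Proposition 1 to the policy weighted by the positive part of its advantage. Subtracting a small multiple of $q$ from the log-density then has no net first-order effect on the better-than-average actions, and it suppresses the others.

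**Theorem 1.** *Let $n\le2$, and let $p$ be a log-concave density whose support is a convex body $C\subset\mathbb R^n$. Let $Q$ be continuous, concave and nonconstant on $C$, and put $f=Q-\mathbb E_pQ$. There is a concave quadratic $h$ with $\operatorname{Var}_ph\le1$ and*
$$
\operatorname{Cov}_p(Q,h)\ \ge\ c\,\frac{\|f\|_1^5}{\|f\|_2^4}\ >\ 0 .
$$

*Remark 1.* The proof also works when $Q$ is the indicator of a closed convex goal set of probability strictly between $0$ and $1$. Conditioning $p$ on such a set therefore always changes its mean or its covariance.

To state the consequence for the MDP, fix $\theta$ and take $\tau=0$. Let $D_x$ be the diameter of $C(x)$. Under $\pi^C_\theta(\cdot|x)$, let $\sigma_x^2$ be the smallest eigenvalue of the action covariance, let $R_x$ be the standard deviation of $Q_0^\theta(x,\cdot)$, and put
$$
G_x=\sup\{\operatorname{Cov}(Q^\theta_0,h):\ h\text{ a concave quadratic},\ \operatorname{Var}h\le1\}.
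$$
By (1), $d_\theta(x)G_x$ is at most the norm of the gradient at $x$ in the Fisher metric of $\pi^C_\theta(\cdot|x)$.

**Corollary 1.** *Under Assumptions 1 and 2, if $n\le2$, then*
$$
J^*-J_0(\theta)\le\frac K{1-\gamma}\max_x\frac{D_x}{\sigma_x}R_x^{4/5}G_x^{1/5}.
$$
*Moreover, $J_0$ has no stationary point unless all safe policies have the same return.*

The factor $1/\sigma_x$ leaves room for a policy that collapses too early. The entropy bonus will rule this out.

### 3.3 Algorithm

We use Safe-RPG with an entropy bonus and a Euclidean projection:
$$
\theta_{k+1}=\Pi_\Theta(\theta_k+\alpha_k\hat g_k).\tag{2}
$$
Let $T(u)=(u,-\frac12uu^\top)$. The estimate $\hat g_k$ is formed from $\pi=\pi^C_{\theta_k}$ as follows.

1. Start from $\xi$ and run $\pi$ for $N$ steps, where $\Pr(N\ge t)=\gamma^t$. Call the resulting state and action $(x,u)$.
2. Restart the clock at $(x,u)$ and run $N'$ further steps, where $\Pr(N'\ge t)=\gamma^{t/2}$. Put $\hat Q=\sum_{t=0}^{N'}\gamma^{t/2}\big(r(x_t,u_t)-\tau\log\pi(u_t|x_t)\big)$.
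3. Draw $u'\sim\pi(\cdot|x)$ independently. Set block $x$ of $\hat g_k$ to $\hat Q\,(T(u)-T(u'))/(1-\gamma)$, and the other blocks to zero.

The second draw replaces the Monte Carlo ratio used for the score in the original algorithm, and it makes $\hat g_k$ exactly unbiased. We assume that $\log\pi$ can be evaluated. Every executed action is safe. The stepsizes $\alpha_k\in(0,1]$ are deterministic and satisfy
$$
\sum_k\alpha_k=\infty,\qquad S:=\sum_k\alpha_k^2\log^2(k+2)<\infty .
$$

### 3.4 Convergence

We need one further condition on the reward.

**Assumption 3.** On $C(x)$, the Hessian $\nabla_u^2r(x,\cdot)$ is $M$-Lipschitz and $mI\preceq-\nabla_u^2r\preceq LI$, where $m>0$. Put $\kappa=L/m$.

The same bounds then hold for $Q^\theta_\tau(x,\cdot)$, for every $\theta$. We call $\tau>0$ *small* if
$$
M^2\tau\le c_0\,m^3\kappa^{-12},
$$
where $c_0$ is an absolute constant fixed in the proof. This condition does not involve the safe sets, the dynamics, the discount factor or the number of states.

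**Lemma 2.** *Let $n\le2$, let $Q$ satisfy the bounds of Assumption 3 on a convex body $C$, and let $\tau$ be small. Over the single-state policies $p$ on $C$, the objective $\mathbb E_pQ+\tau H(p)$ has exactly one stationary point, which is its maximizer.*

**Theorem 2.** *Let Assumptions 1–3 hold, let $n\le2$, and let $\tau$ be small.*

1. *$J_\tau$ has exactly one stationary point $\theta_\tau$, which is its global maximizer on $\Theta$.*
2. *From every $\theta_0\in\Theta$, the iterates (2) converge almost surely to $\theta_\tau$.*
3. *For a fixed MDP, $J^*-J_0(\theta_\tau)=O(\tau\log(1/\tau))$ as $\tau\to0$.*

## 4 COUNTEREXAMPLES

We now show that the restriction $n\le2$ is necessary, even with one state.

**Theorem 3.** *For each $n\ge3$ there are a polytope $C\subset\mathbb R^n$ and constants $m,L,M,\varepsilon_0>0$ with the following properties. Every reward below satisfies Assumption 3 with these constants, and every point $\theta^\circ$ below satisfies $J^*-J_0(\theta^\circ)\ge\varepsilon_0$.*

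1. *For one fixed reward and all sufficiently small $\tau\ge0$, $J_\tau$ has a stationary point $\theta^\circ$ with $\Lambda\succ0$.*
2. *For every $\tau\in(0,1]$, there is a reward for which the uniform policy $\theta^\circ=0$ is a strict local maximizer of $J_\tau$ on $\Theta$.*
3. *For $n=4$ and another convex body, the conclusion of part 2 holds at a point $\theta^\circ$ with $\Lambda\succ0$.*

*In parts 2 and 3, for each $\delta>0$, the probability that the iterates (2) ever leave the $\delta$-neighborhood of $\theta^\circ$ tends to zero as $\theta_0\to\theta^\circ$ and $S\to0$.*

Part 1 rules out Corollary 1 for $n\ge3$. Part 2 rules out global convergence under any smallness condition on $\tau$ that depends only on $n,m,L,M$. In parts 2 and 3, the reward and the size of the basin depend on $\tau$.

### 4.1 Case study 1: A simplex with raised facets

Take a regular simplex centered at $0$ with circumradius $1$. Its facet centroids $w_i$ have $|w_i|^2=1/n^2$, while a uniform point has $\mathbb E|u|^2=1/(n+2)$. The first number is smaller exactly when $n\ge3$. For small $\epsilon$ and large $N$, put
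$$
C=\operatorname{conv}\big(\text{simplex}\cup\{(1+\epsilon)w_i\}_i\big),\qquad \phi(u)=\sum_ie^{N\langle w_i,u\rangle}.
$$
The convex cost $\phi$ is smallest at the center and concentrates at the raised points. These points are closer to the center than the root-mean-square distance of a safe action. Drawing the uniform policy toward the best action therefore increases the cost at first.

### 4.2 Case study 2: A trap with finite variance

On the four-dimensional simplex, place total mass $1/21$ on the vertices, $4/21$ on the edge midpoints, and $16/21$ on the facet centroids. This boundary measure integrates every cubic exactly and overestimates the square of every nonaffine quadratic. A convex cost that approximates it produces an interior local maximum.

## 5 CONCLUSION

Truncating a Gaussian policy to a convex safe set can create bad stationary points for a concave reward exactly when there are three or more actuators. Below that threshold, a small entropy bonus gives global convergence for smooth, strongly concave rewards. Theorem 1 applies in any MDP at a state whose action-value function is concave. Our global results also require finitely many states, affine transitions and separate parameters for each state. Shared parameters, deterministic nonlinear dynamics and convergence rates remain open.

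# Supplementary Material

## A Proofs

The cited facts (B1)–(B5) are stated in Appendix B.

**Proof of Lemma 1.** We first prove a planar inequality. Let $\psi$ be a positive log-concave density on $\mathbb R^2$. For $i+j=2$,
$$
I_{ij}:=\int_{\mathbb R_+^2}x^iy^j\psi=\int_0^1t^i(1-t)^jN(t)^{-4}dt,\qquad N(t)=\Big(\int_0^\infty s^3\psi(st,s(1-t))\,ds\Big)^{-1/4}.
$$
By (B1), $N$ is convex. If $N$ is replaced by $N_0(t)=\alpha t+\beta(1-t)$ with $\alpha,\beta>0$, the integrals become
$$
I^0_{20}=\frac1{3\alpha^3\beta},\qquad I^0_{02}=\frac1{3\alpha\beta^3},\qquad I^0_{11}=\frac1{6\alpha^2\beta^2}=\tfrac12\sqrt{I_{20}^0I_{02}^0}.
$$
Choose $\alpha,\beta$ so that $I^0_{20}=I_{20}$ and $I^0_{02}=I_{02}$. The set $\{N\le N_0\}$ is an interval $[t_1,t_2]\subset[0,1]$. It has positive length, since otherwise $I_{20}<I_{20}^0$. Hence
$$
(t-t_1)(t_2-t)\,(N^{-4}-N_0^{-4})\ge0\quad\text{on }[0,1].
$$
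In the basis $t^2,(1-t)^2,t(1-t)$, the last coefficient of $(t-t_1)(t_2-t)$ is $(1-t_1)t_2+t_1(1-t_2)>0$. Integrating gives $I_{11}\ge I_{11}^0=\frac12\sqrt{I_{20}I_{02}}$.

Now assume that neither $a$ nor $b$ is identically zero, and let $U\sim\rho$. Apply the planar inequality to the density of $(a(U),b(U))+\epsilon Z$, with $Z$ an independent standard Gaussian. This density is positive and log-concave. Since $a(U),b(U)>0$ almost surely, dominated convergence as $\epsilon\to0$ proves the lemma. ∎

**Proof of Proposition 1.** Give the $(n+1)$-dimensional space of affine functions the inner product of $L^2(\rho)$. Let $A$ be the compact set of unit vectors that are nonnegative on $\mathcal K$, and let $z$ be the point of least norm in $\operatorname{conv}A$. Then $z\ne0$, because every $a\in A$ has positive mean. Also $\langle a,z\rangle\ge\|z\|_2^2$ for all $a\in A$.

Thus $z$ is a convex combination of points of $A$ in the $n$-dimensional hyperplane $\langle\cdot,z\rangle=\|z\|_2^2$. By Carathéodory's theorem, $n+1$ points suffice. Calling the weights $\lambda_i$, Lemma 1 gives
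$$
\|z\|_2^2\ge\frac12+\frac12\sum_i\lambda_i^2\ge\frac{n+2}{2n+2}.
$$
Extend $e_0=z/\|z\|_2$ to an orthonormal basis $e_0,\dots,e_n$, and put
$$
q=e_1^2+\dots+e_n^2-n\,e_0^2 .
$$
Then $\mathbb E_\rho q=0$. Also $q\ne0$, since its homogenization is a nondegenerate quadratic form.

Let $u\notin\mathcal K$. By separation, some $a=\sum_i a_ie_i\in A$ vanishes at $u$. Since $a_0\ge\|z\|_2$, we have $\sum_{i\ge1}a_i^2\le n/(2n+2)$. By Cauchy–Schwarz,
$$
\frac{n+2}{2n+2}\,e_0(u)^2\le a_0^2e_0(u)^2=\Big(\sum_{i\ge1}a_ie_i(u)\Big)^2\le\frac n{2n+2}\sum_{i\ge1}e_i(u)^2 .
$$
Therefore $q(u)\ge\big(\frac{n+2}n-n\big)e_0(u)^2\ge0$, as $n\le2$. Finally, a quadratic that is nonnegative outside a bounded set is convex. ∎

**Proof of Theorem 1.** Write $f=f_+-f_-$, so that $\mathbb Ef_\pm=\frac12\|f\|_1$. The density $\rho\propto f_+p$ is log-concave, and $\{f<0\}$ lies outside its support. Take $q$ from Proposition 1, scale it so that $\mathbb E_pq^2=1$, and put $h=-q$. Then
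$$
\operatorname{Cov}_p(Q,h)=\mathbb E_p[f_-q]-\mathbb E_p[f_+q]=\mathbb E_p[f_-|q|].
$$
By Cauchy–Schwarz and (B2), for every $\epsilon>0$,
$$
\mathbb E_p[f_-|q|]\ge\epsilon\big(\mathbb Ef_--\mathbb E[f_-\mathbf 1_{|q|\le\epsilon}]\big)\ge\epsilon\big(\tfrac12\|f\|_1-K\epsilon^{1/4}\|f\|_2\big).
$$
Take $\epsilon=(\|f\|_1/(4K\|f\|_2))^4$. ∎

**Proof of Corollary 1.** Fix $x$ and let $f=Q_0^\theta(x,\cdot)-V_0^\theta(x)$. Theorem 1 gives $\|f\|_1\le KR_x^{4/5}G_x^{1/5}$, which also holds trivially if $f\equiv0$.

Use affine coordinates $z$ in which the policy has mean zero and identity covariance. A maximizer $z^*$ of $f$ has $|z^*|\le D_x/\sigma_x$. Put $t=\sigma_x/(18D_x)\le1/18$. For $|z|\le1/18$, concavity gives
$$
tf(z^*)\le|f((1-t)z+tz^*)|+|f(z)|.
$$
Both arguments on the right lie in the ball of radius $1/9$. Integrating over $z$ and using (B3) yields $t\max f\le K\|f\|_1$. The performance difference identity bounds $J^*-J_0(\theta)$ by $(1-\gamma)^{-1}$ times the largest advantage, which proves the inequality.

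At a stationary point, (1) gives $G_x=0$ for every $x$. All advantages then vanish, and the same identity shows that all safe policies have equal return. ∎

**Regularity of the objective.** The following facts hold for every $n$. For a single-state policy $p$ with parameter $\vartheta=(\eta,\Lambda)$, put $F=\mathbb E_pQ+\tau H(p)$ and $W=Q-\tau\log p$. Let a bar denote centering. Differentiating along $p_t\propto pe^{th}$ gives
$$
F'=\operatorname{Cov}(W,h),\qquad F''=\mathbb E[\bar W\bar h^2]-\tau\operatorname{Var}h.\tag{3}
$$
By (B4) and compactness of $C$, the gradient and Hessian of $F$ are bounded on $\{\Lambda\succeq0\}$. Below, $K'$ denotes constants that may depend on the MDP, on $\tau$, and on a bound for $|\theta_0|$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\tau>0$.*

1. *$H(p)\to-\infty$ as $|\vartheta|\to\infty$, and $|H(p)|\le K'\log(e+|\vartheta|)$.*
2. *$J_\tau\to-\infty$ as $|\theta|\to\infty$. With $\Delta=\max J_\tau-J_\tau$, the function $\varphi=\log(1+\Delta)$ has bounded Hessian on $\Theta$.*
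3. *The iterates (2) satisfy $\sum_k\alpha_k^2\,\mathbb E|\hat g_k|^2\le K'S$.*

*Proof.* For part 1, suppose that $|\vartheta_j|\to\infty$ and, after passing to a subsequence, $\vartheta_j/|\vartheta_j|\to\omega$. The mass concentrates on every neighborhood of the maximizing set of the nonconstant polynomial $\langle\omega,T\rangle$. This set is compact and null, so $H\to-\infty$.

Next, $\log p$ is $K'|\vartheta|$-Lipschitz. Shrinking $C$ toward a mode by the factor $1/(1+|\vartheta|)$ gives a subset on which $p\ge\max p/K'$. Hence $\max p\le K'(1+|\vartheta|)^n$. The bound on $|H|$ follows from $-\log\max p\le H\le\log\operatorname{vol}C$.

For part 2, write $J_\tau=\sum_xd_\theta(x)F_x$, where $F_x=\mathbb E\,r(x,\cdot)+\tau H$. Each $F_x$ is bounded above, and $\xi(x)\le d_\theta(x)\le1/(1-\gamma)$. This gives $J_\tau\to-\infty$ and $|F_x|\le K'(1+\Delta)$. The first two derivatives of $F_x$ and of the state transition matrix $P_\theta$ are bounded. So are those of $d_\theta^\top=\xi^\top(I-\gamma P_\theta)^{-1}$. Thus $|\nabla J_\tau|+|\nabla^2J_\tau|\le K'(1+\Delta)$, which bounds $\nabla^2\varphi$.

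For part 3, combine part 1, (B4) and Minkowski's inequality to get
$$
\mathbb E[|\hat g_k|^2\mid\theta_k]\le K'\log^2(e+|\theta_k|).
$$
Hence $a_k=e+\mathbb E|\theta_k|$ satisfies $a_{k+1}\le a_k+K'\sqrt{a_k}$, so $a_k\le K'(k+1)^2$. Since $\log^2$ is concave on $[e,\infty)$, Jensen's inequality gives $\mathbb E|\hat g_k|^2\le K'\log^2(k+2)$. ∎

**Proof of Lemma 2.** Let $p$ be stationary, with mean $\mu$ and $s^2=\mathbb E|u-\mu|^2$. By (3),
$$
\operatorname{Cov}(W,h)\le0\quad\text{for every quadratic $h$ such that $\log p+h$ is concave.}\tag{4}
$$

*Step 1: $p$ is narrow.* Let $\Pi$ be the $L^2(p)$ projection onto affine functions, and put $g=Q-\Pi Q$. Comparing $Q$ with its tangent at $\mu$ and using (B2) gives $\|g\|_2\le KLs^2$.

Use coordinates $z$ in which $p$ has mean zero and identity covariance. Let $e$ be the unit vector corresponding to the largest principal axis, whose original variance is at least $s^2/2$. For $|z|\le1/18$, strong concavity gives
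$$
2g(z)-g(z+e/18)-g(z-e/18)\ge c\,ms^2.
$$
Integrating and using (B3), we obtain $\|g\|_1\ge c\,ms^2$.

Theorem 1 now gives a concave quadratic $h$ with $\operatorname{Var}h\le1$ and $\operatorname{Cov}(g,h)\ge c\,ms^2\kappa^{-4}$. The quadratic $h-\Pi h$ is also concave, with variance at most one. By (4) and (B4),
$$
\operatorname{Cov}(g,h)=\operatorname{Cov}(Q,h-\Pi h)\le\tau\operatorname{Cov}(\log p,h-\Pi h)\le\sqrt2\,\tau .
$$
Therefore $s^2\le K\kappa^4\tau/m$.

*Step 2: the Hessian at $p$ is negative definite.* Let $Q_2$ be the second-order Taylor polynomial of $Q$ at $\mu$. It is concave, so (4) applies to $h=Q_2/\tau-\log p$. Thus
$$
\operatorname{Var}W=\operatorname{Cov}(W,Q-Q_2)+\operatorname{Cov}(W,Q_2-\tau\log p)\le\|\bar W\|_2\|Q-Q_2\|_2 .
$$
Since $|Q-Q_2|\le M|u-\mu|^3/6$, (B2) gives $\|\bar W\|_2\le KMs^3$. By (3), (B2) and Step 1, every nonconstant quadratic $h$ satisfies
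$$
F''\le(KMs^3-\tau)\operatorname{Var}h\le\tau\big(KM\kappa^6m^{-3/2}\tau^{1/2}-1\big)\operatorname{Var}h<0,
$$
provided $c_0$ is small enough.

*Step 3: uniqueness.* Let $\ell$ bound $\|\nabla^2F\|$, and let $\Phi$ be the projected gradient ascent map with step $1/\ell$. It is continuous and satisfies
$$
F(\Phi\vartheta)\ge F(\vartheta)+\tfrac\ell2|\Phi\vartheta-\vartheta|^2.
$$
By Lemma 3, every orbit is bounded, so it has a stationary limit point. By Step 2, $\Phi$ is a contraction near each stationary point. Hence every orbit converges to a stationary point, and each basin of attraction is relatively open. The basins partition the connected set $\{\Lambda\succeq0\}$, so there is only one. A maximizer exists by Lemma 3, and it is stationary. ∎

**Proof of Theorem 2.** For part 1, define
$$
(\mathcal BV)(x)=\max_p\Big\{\mathbb E_p\big[r(x,u)+\gamma\textstyle\sum_y\mathcal P(y|x,u)V(y)\big]+\tau H(p)\Big\},
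$$
where $p$ ranges over our single-state policies on $C(x)$. This operator is a $\gamma$-contraction in the maximum norm. If $\theta$ is stationary, then (1) and Lemma 2 show that its block at $x$ is the unique maximizer in $(\mathcal BV^\theta_\tau)(x)$. So $V^\theta_\tau$ is the unique fixed point of $\mathcal B$, and this fixed point determines $\theta$. A global maximizer of $J_\tau$ exists by Lemma 3, and it is stationary.

For part 2, let $\ell>0$ bound $\|\nabla^2\varphi\|$ and put
$$
\Psi(\theta)=\min_{\theta'\in\Theta}\big\{\varphi(\theta')+\ell|\theta'-\theta|^2\big\}.
$$
The problem is strongly convex. Its minimizer $\hat\theta$ is continuous in $\theta$, and $\hat\theta=\theta$ exactly when $\theta$ is stationary. The function $\Psi$ is nonnegative, continuous and coercive. Since $\varphi(\hat\theta)+\ell|\hat\theta-\theta|^2\le\varphi(\theta)$, Taylor's theorem gives
$$
\langle\nabla J_\tau(\theta),\theta-\hat\theta\rangle=(1+\Delta(\theta))\langle\nabla\varphi(\theta),\hat\theta-\theta\rangle\le-\tfrac\ell2|\hat\theta-\theta|^2 .
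$$
Use $\hat\theta_k$ as a candidate in the definition of $\Psi(\theta_{k+1})$. As projection is nonexpansive and $\hat g_k$ is unbiased, conditioning on the past gives
$$
\mathbb E_k\Psi(\theta_{k+1})\le\Psi(\theta_k)-\ell^2\alpha_k|\hat\theta_k-\theta_k|^2+\ell\alpha_k^2\,\mathbb E_k|\hat g_k|^2.\tag{5}
$$
This inequality holds for every $n$.

By Lemma 3 and (B5), almost surely $\Psi(\theta_k)$ converges and $\sum_k\alpha_k|\hat\theta_k-\theta_k|^2<\infty$. The iterates are therefore bounded and have a stationary limit point, which must be $\theta_\tau$. Hence $\Psi(\theta_k)\to\Psi(\theta_\tau)=0$. Since $\theta_\tau$ is the only zero of $\Psi$, we conclude that $\theta_k\to\theta_\tau$.

For part 3, let $u^*$ be an optimal deterministic safe policy, and let $\theta'$ represent $\mathcal N(u^*(x),\tau^2I)$ truncated to $C(x)$. Along each ray from $u^*(x)$, truncation removes only a tail, so $\mathbb E|u-u^*(x)|\le\tau\sqrt n$. The optimal action-value function is Lipschitz in $u$, so $J_0(\theta')\ge J^*-O(\tau)$. Entropy is bounded above, and $|\theta'|=O(\tau^{-2})$. The entropy bound in Lemma 3, whose constant does not depend on $\tau$, gives
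$$
J_0(\theta_\tau)+O(\tau)\ge J_\tau(\theta_\tau)\ge J_\tau(\theta')\ge J^*-O(\tau\log(1/\tau)).\qquad∎
$$

**Proof of Theorem 3.** With one state, $J_\tau=F/(1-\gamma)$, where $Q=r$. The symmetry group of the regular simplex has no nonzero invariant vector, and its invariant symmetric matrices are multiples of $I$.

*Construction for parts 1 and 2.* Take $C$ and $\phi$ from §4.1, and let $\mathbb E_0$ denote uniform expectation on $C$. Choose $\epsilon$ so small that $|(1+\epsilon)w_i|^2<\mathbb E_0|u|^2$. The point $(1+\epsilon)w_i$ is the unique maximizer of $\langle w_i,\cdot\rangle$ on $C$. Thus the density proportional to $\phi$ concentrates on the raised points as $N\to\infty$. Fix $N$ so large that $\operatorname{Cov}_0(\phi,|u|^2)<0$. Put
$$
v=\operatorname{Var}_0|u|^2,\qquad b=-\operatorname{Cov}_0(\phi,|u|^2)/v>0,\qquad r_t=-\phi-(b-t)|u|^2\quad(0<t\le b/2).
$$
These rewards satisfy Assumption 3 with common constants, and $\operatorname{Cov}_0(r_t,|u|^2)=tv$. By symmetry and convexity, $\phi$ is minimized at $0$. Hence $r_t$ is maximized at $0$, and every policy loses at least $\frac b2\mathbb E|u|^2$ per step.

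*Part 1.* Take $t=b/2$ and restrict to the ray $\eta=0$, $\Lambda=\beta I$. By (3), $dF/d\beta=-tv/2<0$ at $\beta=0$, for every $\tau$. For $\tau=0$, we have $F\to r_t(0)>\mathbb E_0r_t$ as $\beta\to\infty$, so $dF/d\beta>0$ at some $\beta_1$. This remains true for all sufficiently small $\tau$. Thus $dF/d\beta=0$ at some $\beta\in(0,\beta_1)$. By symmetry, the whole gradient vanishes there. The loss is bounded below because $\mathbb E|u|^2$ has a positive minimum over $\beta\in[0,\beta_1]$.

*Part 2.* Choose $t$ with $tv<\tau\,\mathbb E_0|u|^2$. At $\theta=0$, symmetry and (3) give
$$
\nabla_\eta F=0,\qquad\nabla_\Lambda F=-\frac{tv}{2n}I,\qquad\nabla^2_\eta F=\frac{tv-\tau\,\mathbb E_0|u|^2}{n}I\prec0 .
$$
So, for some $c_1,c_2>0$,
$$
F(\eta,\Lambda)-F(0,0)\le-c_1\operatorname{tr}\Lambda-c_2|\eta|^2+O\big(|\eta||\Lambda|+|\Lambda|^2+|\eta|^3\big).
$$
For $\Lambda\succeq0$ we have $|\Lambda|\le\operatorname{tr}\Lambda$. The right side is therefore negative at all nonzero points of $\Theta$ near $0$.

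*Part 3.* Realize the simplex as $\{z\in\mathbb R_+^5:\sum_i z_i=1\}$, with $u=z-\frac15\mathbf 1$ and $s_j=\sum_iz_i^j$. For $k\in\{1,2,4\}$, let $\nu_k$ be uniform on the points with $k$ coordinates equal to $1/k$. On these points, $s_j=k^{1-j}$. The measure of §4.2 is $\nu=(\nu_1+4\nu_2+16\nu_4)/21$. The Dirichlet moment formula gives the first row below, and direct summation gives the second.

| Expectation of | $s_2$ | $s_3$ | $s_4$ | $s_2^2$ |
|---|---|---|---|---|
| uniform measure | $1/3$ | $1/7$ | $1/14$ | $5/42$ |
| $\nu$ | $1/3$ | $1/7$ | $1/12$ | $1/7$ |

Together with $1$, these polynomials span the symmetric polynomials of degree at most four on the hyperplane $\sum_iz_i=1$. Let $\mathcal L=\mathbb E_\nu-\mathbb E_{\rm unif}$, and let $\mathbf e_i$ be the coordinate vectors. Every polynomial $g$ of degree at most four, with quartic part $g_4$, satisfies
$$
\mathcal Lg=\frac1{1680}\sum_{i<j}g_4(\mathbf e_i-\mathbf e_j).\tag{6}
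$$
Indeed, both sides are invariant under permutations, vanish on $1,s_2,s_3$, and equal $1/84$ on $s_4$ and $1/42$ on $s_2^2$. By polarization, a quadratic form in $u$ that vanishes on all $\mathbf e_i-\mathbf e_j$ is zero. Hence $h_2\mapsto\mathcal L(h_2^2)$ is positive definite on quadratic forms.

We now realize $\nu$ approximately by a convex cost. Let $\Gamma$ be the gauge of the centered simplex. The body $C_\epsilon=\{u:\Gamma(u)+\epsilon|u|^2\le1\}$ is invariant and strictly convex. Let $p\propto e^{-\epsilon|u|^2/2}$ on it, and move the three orbits radially onto $\partial C_\epsilon$. For each orbit, choose a linear functional $\lambda_k$ whose unique maximizer on $C_\epsilon$ belongs to that orbit. Let $\phi_k$ be the group average of $e^{N\lambda_k}$, scaled so that $\mathbb E_p\phi_k=1$. It is strongly convex on $C_\epsilon$, because the orbit of $\lambda_k$ spans the dual space.

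As $N\to\infty$ and then $\epsilon\to0$, the measure $\phi_kp$ tends to $\nu_k$, and $p$ tends to the uniform measure. The moments of $1,s_2,s_3$ under $\nu_1,\nu_2,\nu_4$ form an invertible Vandermonde matrix. We can therefore fix $\epsilon$, $N$ and positive weights $\omega_k$ near $(1,4,16)/21$ so that $\phi=\sum_k\omega_k\phi_k$ satisfies
$$
\mathbb E_p[(\phi-1)g]=0\quad\text{whenever }\deg g\le3.
$$
For a quadratic $h$, the quantity $\mathbb E_p[(\phi-1)h^2]$ then depends only on its quadratic part. By (6) and continuity, we may also arrange that it is nonnegative for all $h$.

Take $r=-\phi-\tau\epsilon|u|^2/2$. At $p$ we have $\bar W=1-\phi$, so (3) gives $F'=0$ and $F''\le-\tau\operatorname{Var}h$. Thus $p$ is a strict local maximizer, with $\Lambda=\epsilon I$. Its loss per step is at least $\mathbb E_p\phi-\phi(0)>0$, and the constants in Assumption 3 are uniform over $\tau\in(0,1]$.

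*Trapping.* Let $\theta^\circ$ be a strict local maximizer of $J_\tau$. By continuity of $\theta\mapsto\hat\theta$, it is a strict local minimizer of $\Psi$. For small $\delta$, we therefore have $\Psi\ge\Psi(\theta^\circ)$ within distance $2\delta$ of $\theta^\circ$. At distances in $[\delta,2\delta]$, we have $\Psi\ge\Psi(\theta^\circ)+b_\delta$ for some $b_\delta>0$.

Let $\zeta$ be the first time that $|\theta_k-\theta^\circ|\ge\delta$, and let $E$ be the event that some step is longer than $\delta$. Lemma 3 gives $\Pr(E)\le K'S/\delta^2$, and (5) gives $\mathbb E\Psi(\theta_{k\wedge\zeta})\le\Psi(\theta_0)+K'S$. Since $\Psi\ge0$, for $|\theta_0-\theta^\circ|<\delta$ we obtain
$$
b_\delta\Pr(\zeta<\infty,\ E^c)\le\Psi(\theta_0)-\Psi(\theta^\circ)+K'S+\Psi(\theta^\circ)\Pr(E).
$$
Both the right side and $\Pr(E)$ tend to zero as $\theta_0\to\theta^\circ$ and $S\to0$. ∎

## B Background: Log-concave Densities and Supermartingales

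Log-concavity is preserved by products, affine images and convolutions. We also use the following results.

**(B1)** If $\psi$ is a positive log-concave density and $j>0$, then $w\mapsto\big(\int_0^\infty s^{j-1}\psi(sw)\,ds\big)^{-1/j}$ is convex (Ball, 1988; see Brazitikos et al., 2014, §2.5, for densities that are not even).

**(B2)** Under a log-concave density, every nonzero quadratic $g$ satisfies $\|g\|_4\le K\|g\|_1$ and $\Pr(|g|\le\epsilon\|g\|_2)\le K\sqrt\epsilon$ for all $\epsilon>0$ (Carbery and Wright, 2001).

**(B3)** A log-concave density on $\mathbb R^n$ with mean zero and identity covariance is at least $2^{-8n}$ on the centered ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14).

**(B4)** A log-concave density $p$ on $\mathbb R^n$ satisfies $\operatorname{Var}_p(\log p)\le n$ (Fradelizi et al., 2016).

**(B5)** Suppose that nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le X_k-Y_k+Z_k$, and that $\sum_kZ_k<\infty$ almost surely. Then almost surely $X_k$ converges and $\sum_kY_k<\infty$ (the Robbins–Siegmund theorem).
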